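# One Pass Nearly Suffices: Model Cascades for Randomized, Multi-Step LLM Programs under Independent Forecasts

Claude

*Autonomous unpublished manuscript*

## Abstract

Model cascades lower the cost of processing a dataset with an expensive LLM, the oracle, by passing some of the work to cheaper models. BARGAIN guarantees the accuracy of a cascade when each record has one fixed oracle answer. We ask how little such a guarantee can cost when each record is processed by a finite program of randomized LLM steps, with any menu of priced calls.

Our main result reduces optimizing a whole program to optimizing single steps. It assumes a correct probabilistic forecast of how the models behave, independent across the nodes of the program's tree. Suppose that some algorithm, possibly one that looks ahead and rolls back, has expected cost $C$ and total variation error $\varepsilon$ on complete runs. Then, for any $\gamma\in(0,1]$, our one-pass cascade HAGGLE has cost at most $(1+\gamma)C$ and error $O(\varepsilon/\gamma^3)$. The constant is large, but does not depend on the number of steps, models or responses.

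We obtain sharp results when the proxy is free and a call reveals the oracle's response distribution. For one step, a quantile rule is exactly optimal under the forecast, and can be cheaper than every deferral rule by an unbounded factor. For any number of steps and with no forecast, calling the oracle with probability $\alpha$ per step gives error at most $\mathrm{KL}/(2\alpha)$, where KL is the divergence between oracle and proxy runs. Finally, an audit that reads the models' distributions along a few runs makes the accuracy guarantee hold even when the forecast is wrong.

## 1 Introduction

Data systems now run entire LLM programs on every record of a dataset. Consider an analyst with a million incident reports. For each report, an LLM extracts the main events, chooses a follow-up question, and answers it. Each response is sampled, and each prompt depends on earlier responses. The analyst would like to use the best model, the *oracle*, throughout, but can afford only a fraction of the calls. Cheaper *proxy* models are available at several prices. The system must choose which models to call at each step, and guarantee that the result is nearly what the oracle would have produced.

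Model cascades are the usual tool. SUPG [2] and BARGAIN [1] rely on the proxy when its score passes a threshold, and set that threshold from a labeled sample. Both address a single step with one fixed oracle answer per record. Zeighami, Shankar and Parameswaran [1] list open-ended tasks as future work, and leave the choice among several proxies to a separate routing method. A more basic question lies behind both: *what is the least one can pay for a guarantee, and does a cascade achieve it?* There are three obstacles to an answer.

First, deferring to a randomized oracle wastes calls. Suppose the oracle says "yes" with probability either 45% or 55%, and nothing cheap tells us which. A cascade that flips a fair coin on 90% of the records and samples from the oracle on the rest removes a tenth of the bias. If a call reveals the probability, we can instead output the oracle's *more likely* answer on a random 10% of the records. Every record then has exactly the oracle's distribution, at the same cost.

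Second, the errors of different steps do not simply add. Over $H$ steps, rare gross mistakes accumulate like $H$, while small biases accumulate like $\sqrt H$. Dividing an error budget among the steps can require arbitrarily many calls where none are needed.

Third, an algorithm need not follow the program in order. It can draft several continuations, inspect later steps first, and retract responses. A claim of optimality must cover all such behavior.

In this paper, we present HAGGLE, a family of cascades that addresses these obstacles. HAGGLE replaces the proxy score by a *forecast*, a distribution over how the models might behave on each prompt. **If the forecast is correct and independent across prompts, HAGGLE matches the cost of any algorithm within a factor $1+\gamma$, and its error on complete runs within a factor $O(\gamma^{-3})$.** It never looks ahead or retracts a response.

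**HAGGLE Overview.** At each step, HAGGLE solves a convex problem that involves only the current prompt. The problem fits the oracle's distribution by a weighted sum of calling strategies. Its loss is quadratic for small relative errors and linear for large ones. The boundary between the two regimes is a *scale*, which grows along the run by amounts read from the dual solution. We also assemble these dual solutions into a bounded statistical test. The test separates the oracle from every algorithm that spends appreciably less than HAGGLE, however that algorithm orders its calls.

**Contributions.**

- For finite programs with additive prices, we prove the near-optimality above under a correct, independent forecast (Theorem 4.2). We count the price of calls, not computation. The constant in the error bound is too large to guide numerical choices.
- For one step, a free proxy, and a call that reveals the oracle's distribution, we determine the exact trade-off between cost and error under the forecast (Theorem 3.3).
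- With the same calls, for any finite program and without a forecast, we bound the error by $\mathrm{KL}/(2\alpha)$ and show that the constant is sharp (Theorem 3.2).
- Given access to the models' distributions along sampled runs, we make the accuracy guarantee hold on every dataset. The number of sampled runs does not depend on the dataset's size (Sec. 5).

Sec. 2 defines the problem. Sec. 3 treats one proxy and one oracle, Sec. 4 the general case, and Sec. 5 the audit. Sec. 6 discusses related work. Proofs are in Appx. A.

## 2 Background

### 2.1 Problem Definition

**Setup.** A dataset has $n$ records. Each record has a *program*, which is a finite rooted tree. An internal node $x$ is a prompt, including the record and the history so far. Its children correspond to the possible responses $y$. A leaf $z$ is a *run*. A step may produce a label, a token or a whole passage.

Each internal node has a hidden *state* $\omega_x$ in a finite set $\Omega_x$. The state describes how all available models behave on that prompt. In particular, it determines the oracle's response distribution $q_x$. The oracle produces a run by drawing from $q_x$ at each node it reaches. We write $Q(x)$ for the probability that it passes through $x$, and $Q_i$ for the law of its run on record $i$.

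**Calls and Algorithms.** Each node has a finite menu of *calls*. A call has a known nonnegative price. It returns a fresh random value from a finite set, with a law determined by $\omega_x$. For example, it may return a sample from a small model, a confidence score, the oracle's probability of a given response, or all of $q_x$. Prices add up.

An *algorithm* makes calls at any nodes of any records, in any adaptive and randomized order. It halts almost surely and outputs a run $\hat Z_i$ for each record. We write $A_i$ for the law of $\hat Z_i$ when all states $\omega$ are fixed. An algorithm is *one-pass* if it treats records independently, walks from the root to a leaf, and makes calls only at its current node.

**Accuracy Target Queries.** Fix a target $T\in(0,1)$ and a failure probability $\delta\in(0,1)$. An algorithm *meets the target* on $\omega$ if its output can be coupled with independent oracle runs $Z_i\sim Q_i$ so that

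$$\mathbb P\big(\hat Z_i=Z_i\text{ for at least }Tn\text{ records}\big)\ge 1-\delta .$$

For one step and a deterministic oracle, this is the accuracy target query of [1]. In general, it protects every notion of a correct run at once. With probability at least $1-\delta$, the fraction of correct outputs is within $1-T$ of that of a true oracle execution. By "every dataset" we mean every $\omega$.

**Forecasts, Cost and Error.** A *forecast* is a known distribution $\nu_x$ on each $\Omega_x$. It incorporates everything available for free, such as the text of the prompt and the output of a free proxy. *Under the forecast*, the states are drawn independently with $\omega_x\sim\nu_x$. Under the forecast, we define

$$\mathrm{cost}(\mathcal A)=\frac1n\,\mathbb E[\text{total price paid}],\qquad \mathrm{err}(\mathcal A)=\frac1n\sum_{i=1}^n\mathbb E\,\mathrm{TV}(A_i,Q_i).$$

The total variation distance is computed for fixed states and then averaged. An algorithm that meets the target on every dataset has $\mathrm{err}\le 1-T+\delta$, because $\mathrm{TV}(A_i,Q_i)\le\mathbb P(\hat Z_i\ne Z_i)$.

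**Notation.** For a nonnegative vector $w$, $|w|$ is the sum of its entries. Positive parts are taken entrywise, so $\mathrm{TV}(b,q)=|(b-q)_+|$ for distributions $b$ and $q$. A bar denotes the mean under the forecast. Thus $\bar q_x=\mathbb E q_x$, and $\bar Q(x)$ is the product of the probabilities $\bar q$ along the path to $x$.

### 2.2 Statistical Tools

We use four standard facts.

- *Coupling.* Two distributions can be coupled so that they differ with probability equal to their total variation distance.
- *Hoeffding's inequality* [23]. The average of $k$ independent $[0,1]$-valued variables exceeds its mean by $\Delta$ with probability at most $e^{-2k\Delta^2}$. The same holds for the lower tail.
- *Kolmogorov's inequality.* For independent centered variables with total variance $\sigma^2$, the probability that some partial sum exceeds $\Lambda$ in absolute value is at most $\sigma^2/\Lambda^2$.
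- *The minimax theorem* [22]. Let $F(u,v)$ be continuous, convex in $u$ on a convex set, and concave in $v$ on a compact convex set, both finite-dimensional. Then $\inf_u\max_vF=\max_v\inf_uF$.

## 3 HAGGLE with One Proxy and One Oracle

In this section, the proxy's distribution $p_x$ is free. The only call has price 1 and reveals $q_x$. This models short outputs with log-probabilities, where most of the price is for reading the prompt.

### 3.1 Warm-up: Residual Sampling

Let $w\ge0$ be a vector over responses with $|w|\le1$. A *residual step* outputs each $y$ with probability $w(y)$, without a call. With the remaining probability $1-|w|$, it calls the oracle and draws $y$ in proportion to $(q-w)_+(y)$.

**Lemma 3.1.** *The law $b$ of a residual step satisfies $\mathrm{TV}(b,q)=|(w-q)_+|$.*

The step is therefore exact whenever $w\le q$. Shrinking the proxy's distribution already gives a useful rule.

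**Theorem 3.2.** *Fix a program, any states, and $\alpha\in(0,1]$. Let $Q$ and $P$ be the laws of the oracle's and the proxy's runs. With the calls of this section, residual steps with $w=(1-\alpha)p_x$ call the oracle with probability $\alpha$ per step, and their output law $A$ satisfies*

$$\mathrm{TV}(A,Q)\le\frac{\mathrm{KL}(Q\|P)}{2\alpha}.$$

*No algorithm with this call rate achieves a constant below $1/2$ for all $\alpha$, even for one step.*

**Benefits.** Suppose the divergence is a small number $\kappa$. The proxy alone can have error of order $\sqrt\kappa$. Any constant rate of oracle calls brings the error down to order $\kappa$, with no confidence score and no dependence on the program's length.

### 3.2 HAGGLE-S: The Optimal Single-Step Rule

Suppose each program has one step. HAGGLE-S applies a residual step to record $i$, with a vector $w_i$ chosen from the forecast.

**Theorem 3.3.** *Consider single-step programs and the calls of this section, under the forecast.*

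*(a) For every algorithm, there are vectors $w_i$ with which HAGGLE-S has no greater cost and no greater error.*

*(b) Fix $\tau\in(0,1)$, and let the $w_i$ minimize $\tau\cdot\mathrm{cost}+\mathrm{err}$. For each record there is a level $t_i\in[0,\tau]$ such that every $w_i(y)$ is a $t_i$-quantile of $q_i(y)$. If $|w_i|<1$, then $t_i=\tau$.*

Thus the right score for a randomized task is a *lower quantile of the oracle's probability* of each response. For a deterministic oracle, a record's objective is $\tau+\sum_yw(y)(1-\bar q(y)-\tau)$. It is minimized by keeping the likeliest answer when its confidence exceeds $1-\tau$ and calling otherwise. This is the familiar threshold rule [1, 8].

**Benefits.** A *deferral rule* outputs a fresh oracle sample whenever it calls, so its law has the form $w+(1-|w|)q$. Take two responses, with $q(1)=\frac12\pm\sigma$ and a uniformly random sign. A deferral rule has error $\mathbb E\big|w(1)-|w|q(1)\big|\ge|w|\sigma$. To reach error $\sigma^2$, it must pay at least $1-\sigma$. HAGGLE-S with $w=(\frac12-\sigma,\frac12-\sigma)$ pays $2\sigma$ and has no error. The ratio is unbounded as $\sigma\to0$.

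## 4 HAGGLE for General Programs

We now allow any finite program and any menu of calls.

A natural plan is to optimize each step and add up the errors. To see why this fails, give every node of a binary tree of depth $H$ the forecast above, with $\sigma=\varepsilon/\sqrt{2H}$. By Pinsker's inequality, fair coins have error at most $\varepsilon$, with no calls. However, a step that calls with probability $\alpha$ has expected error at least $\sigma-\alpha/2$. Keeping the sum of these errors below $\varepsilon$ takes at least $\varepsilon(\sqrt{2H}-2)$ calls. We need a different loss for each step.

### 4.1 The Local Problem

**Loss.** For a *scale* $s\in(0,1]$, define the Huber function [17]

$$\psi_s(h)=\max_{|u|\le1}\Big(uh-\frac s2u^2\Big).$$

It equals $h^2/(2s)$ for $|h|\le s$, and $|h|-s/2$ otherwise. For a nonnegative vector $a$ and a distribution $q$, let

$$\ell_s(a,q)=\sum_y\max_{|u|\le1}\Big(u\,(q(y)-a(y))-\frac s2u^2q(y)\Big).\tag{1}$$

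The term for $y$ is $q(y)\,\psi_s(a(y)/q(y)-1)$ if $q(y)>0$, and $a(y)$ otherwise.

**Strategies.** Fix a node $x$, and write $\omega$ for its state. A *strategy* $\pi$ is a randomized procedure that makes a bounded number of calls at $x$, and then returns a response or aborts. In state $\omega$, let $r_\pi(\omega,y)$ be its probability of returning $y$, and $c_\pi(\omega)$ its expected spending. For finitely many weights $\lambda_\pi\ge0$, put

$$a=\sum_\pi\lambda_\pi r_\pi,\qquad c=\sum_\pi\lambda_\pi c_\pi.$$

The weights need not sum to one. Given $\tau>0$, the *local problem* is

$$\kappa_x(s)=\inf_{\lambda\ge0}\ \mathbb E_{\omega\sim\nu_x}\big[\tau\,c(\omega)+\ell_s(a(\omega),q_x(\omega))\big].\tag{2}$$

With the calls of Sec. 3, this is an explicit convex program. We have $a(\omega)=w+r(\omega)$ and $c=\alpha$, subject to $w,r(\omega)\ge0$ and $|r(\omega)|\le\alpha$.

**Dual.** Call a function $\xi(\omega,y)\in[-1,1]$ *admissible* if

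$$\mathbb E\sum_yr_\pi(\omega,y)\,\xi(\omega,y)\le\tau\,\mathbb E\,c_\pi(\omega)\quad\text{for every strategy }\pi.\tag{3}$$

If we view $\xi$ as a reward for responding $y$, then no strategy earns more than $\tau$ times what it spends. Define

$$m_x(y)=\frac{\mathbb E[q_x(y)\,\xi(\omega,y)]}{\bar q_x(y)},\qquad v_x(y)=\frac{\mathbb E[q_x(y)\,\xi(\omega,y)^2]}{\bar q_x(y)},$$

and set both to zero if $\bar q_x(y)=0$. These are the first two moments of the oracle's own reward, given that it responds $y$.

**Lemma 4.1.** *There is an admissible $\xi_x$ such that*

$$\kappa_x(s)\le\sum_y\bar q_x(y)\,m_x(y)\qquad\text{and}\qquad 0\le s\,v_x(y)\le m_x(y)\le1\ \text{ for all }y.$$

### 4.2 HAGGLE-M Algorithm and Guarantees

HAGGLE-M takes a cost $C>0$, an error $\varepsilon\in(0,1)$ and a slack $\gamma\in(0,1]$. It sets

$$\beta=\gamma/8,\qquad \tau=\frac{7\varepsilon}{\beta^2C}.$$

At the node $x$ of step $t=1,2,\dots$, it fixes $\xi_x$ as in Lemma 4.1 and weights $\lambda$ within $\varepsilon2^{-t}$ of the infimum in (2). We give positive weight to a strategy that returns a fixed response without a call, so that $|a(\omega)|>0$ in every state. This is possible because adding a small weight changes (2) by at most that weight. Let $b_x=a/|a|$.

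To *give up* means to finish the run with fixed responses and no further calls.

**Algorithm 1: HAGGLE-M on one record**

1. Set $x\leftarrow$ root, $s\leftarrow\varepsilon$, $\bar Q\leftarrow1$ and $\bar B\leftarrow1$.
2. If $x$ is a leaf, return it.
3. If $s\ge1$ or $\bar B>(1+\beta)\bar Q$, give up.
4. Solve the local problem at $x$ with scale $s$.
5. Repeatedly draw a strategy in proportion to $\lambda$ and run it, until one returns a response $y$. Give up instead of making a call that would take the spending at $x$ above $\beta/\tau$.
6. Set $s\leftarrow s+m_x(y)$, $\bar Q\leftarrow\bar Q\,\bar q_x(y)$ and $\bar B\leftarrow\bar B\,\bar b_x(y)$. Move to child $y$ and go to line 2.

The algorithm is one-pass. It uses the forecast only at the nodes it visits.

**Theorem 4.2 (main result).** *Consider any finite programs and menus of calls, with independent states drawn from the forecast. If some algorithm has cost at most $C$ and error at most $\varepsilon$, then*

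$$\mathrm{cost}(\text{HAGGLE-M})\le(1+\gamma)\,C,\qquad \mathrm{err}(\text{HAGGLE-M})\le K\varepsilon/\gamma^3,$$

*where $K$ is an absolute constant. One may take $K=10^6$.*

In particular, one-pass cascades come arbitrarily close, in both cost and error, to any algorithm that reproduces the oracle exactly.

**Proof Overview.** The values $s$, $\bar Q$ and $\bar B$ depend only on the current node, and we write them as $s_x$, $\bar Q(x)$ and $\bar B(x)$. Call an internal node *live* if it and all its ancestors pass line 3. For a run $z$, let $M(z)$ be the sum of the increments $m_x(y)$ over its live nodes. Let $V$ be the mean of $M$ over an oracle run, under the forecast and averaged over records. Put $U=V+\varepsilon$. These quantities control both the best possible algorithm and HAGGLE-M.

**Lemma 4.3 (lower bound).** *Every algorithm $\mathcal A$ satisfies*

$$(1-2\beta)V\le\tau\,\mathrm{cost}(\mathcal A)+\frac6\beta\,\mathrm{err}(\mathcal A).$$

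**Lemma 4.4 (upper bound).** *HAGGLE-M has cost at most $\dfrac{1+\beta}{1-\beta/2}\cdot\dfrac U\tau$ and error at most $150\,U/\beta$.*

For Lemma 4.3, we add up the rewards $\xi_x$ along a run. Seen from one node, any algorithm is a strategy that aborts when its final output avoids that node. Condition (3) therefore limits its reward, even if it looks ahead or rolls back. The difficulty is that a gap in reward implies a gap in total variation only if the total reward is bounded. The growing scale resolves this. After we discard a $\beta$ fraction of the mean, the remaining rewards have variance at most $2/\beta$, however long the run is.

For Lemma 4.4, we use the Huber function as a potential for the likelihood ratio between HAGGLE-M and the oracle.

### 4.3 Discussion

**Some loss is unavoidable.** Let the oracle be deterministic. At the root, its answer is a uniform bit, and no call is available. At each child, its answer is uniform over $N$ values, and a free call reveals that answer in an independent half of the states. As $N\to\infty$, the best one-pass error tends to $3/4$. An algorithm that inspects both children before choosing has error tending to $5/8$. So the error factor in Theorem 4.2 cannot be replaced by 1.

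**Dependent states.** Some restriction on dependence is necessary. Otherwise, a free call at a remote node could reveal every state. One common form of dependence can still be handled, with a weaker bound. A pipeline may issue the same prompt on several branches, for example a second filter that ignores the outcome of the first.

**Proposition 4.5.** *Suppose nodes of one record may share a prompt, and with it their responses, menu and state. Assume that distinct prompts have independent states drawn from the forecast, and that no prompt occurs twice in a run. If some algorithm has cost at most $C$ and error at most $\varepsilon$, then a one-pass algorithm has cost at most $(1+\gamma)C$ and error $O(\sqrt\varepsilon/\gamma^3)$.*

## 5 Meeting the Target on Every Dataset

A forecast may be wrong. As in [1], we use a sample to make the accuracy guarantee independent of it. We assume that an *audit* can read the states along one run, at a total price of at most $R$. This also lets us sample that run from the oracle.

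**Sampling and Estimation.** Fix $J$ one-pass candidates, for example HAGGLE with different parameters or forecasts. Fix a margin $\Delta>0$, let $k=\lceil\ln(2J/\delta)/(2\Delta^2)\rceil$, and assume $n\ge k$. Draw $k$ records uniformly with replacement. For each, audit a fresh oracle run $Z$ and compute, for every candidate, the loss

$$\big(1-A_i(Z)/Q_i(Z)\big)_+.$$

This is possible because a one-pass algorithm's probability of producing $Z$ depends only on the states along $Z$.

**Selection.** Accept a candidate if its average loss is at most $1-T-2\Delta$. Run any accepted candidate on all records, with fresh randomness. If none is accepted, run the oracle.

**Lemma 5.1.** *This procedure meets the target on every dataset. Under the forecast, a candidate with $\mathrm{err}\le1-T-4\Delta$ is accepted with probability at least $1-\delta$.*

**Corollary 5.2.** *Assume audits are available, take $J=1$, and let $n\ge k$. Both procedures below meet the target on every dataset. Their cost bounds hold under the forecast.*

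*(a) Let $\Delta=(1-T)/8$ and $\varepsilon=\gamma^3(1-T)/(2K)$. If some algorithm has cost at most $C$ and error at most $\varepsilon$, then audited HAGGLE-M has cost at most $(1+\gamma)C+(\delta+k/n)R$.*

*(b) In the setting of Theorem 3.3, let $\Delta\le(1-T)/4$, and audit the cheapest HAGGLE-S rule with error at most $1-T-4\Delta$. Its cost exceeds that of any algorithm meeting the target on every dataset by at most*

$$\frac{4\Delta+\delta}{1-T}+\delta+\frac kn.$$

For fixed $T$, the excess in (b) tends to zero if, for example, $\delta=1/n$ and $\Delta=n^{-1/3}$.

## 6 Related Work

**Cascades with Guarantees.** SUPG [2], BARGAIN [1], PAC labeling [3] and ACTIS [4] calibrate thresholds against a fixed label for each record. Stretto [5] tunes whole pipelines with Bayesian guarantees. Li et al. [6] certify multi-stage routers and prove near-optimality within a generated class of policies. Kim et al. [7] bound the cost of a filter from below through its Bayes error. We are not aware of an earlier result that compares a cascade for randomized, multi-step programs with all algorithms. Our audit follows the sample-then-select pattern of this line of work, with the distance estimator of Canonne and Rubinfeld [21].

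**Speculative Sampling.** Speculative decoding [9, 10] also corrects a draft by sampling from a residual. It evaluates the large model at every position, and saves time by doing so in parallel. Yin et al. [11] characterize the trade-off between its rejections and its bias, and Lemma 3.1 is a calculation of the same kind. Narasimhan et al. [12] derive optimal deferral rules for a fixed prefix and combine them with speculation. Zhong et al. [13] skip verification using a learned predictor, and obtain an error proportional to the distance between the two models. Sampling from a lower envelope goes back to the squeeze method [14] and to splitting [15], and Theorem 3.3(b) uses the standard description of quantiles as minimizers [16].

**Proof Techniques.** Simulating all components but one is the usual device in direct-sum theorems for query complexity [18]. Separating small and large martingale increments goes back to Davis [19], and our growing scale resembles adaptive step sizes [20]. The new elements are the local problem with aborts, the scale driven by its dual, and the bounded test built from the two.

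## 7 Conclusion

We studied the cost of reproducing a randomized, multi-step oracle. Under a correct and independent forecast, a one-pass cascade that solves a convex problem at each step nearly matches the cost of every algorithm, at a constant-factor loss in error. An audit keeps the accuracy guarantee valid when the forecast fails.

Our results are theoretical, and we have not measured savings on real workloads. They concern additive prices rather than latency. They also measure error on complete runs. This protects any final answer computed from a run, but protecting the final answer alone may be cheaper. Other open questions are the best constant in Theorem 4.2 and whether the square root in Proposition 4.5 is necessary.

## A Proofs

### A.1 One Proxy and One Oracle

*Proof of Lemma 3.1.* The case $|w|=1$ is immediate. Otherwise $|(q-w)_+|\ge1-|w|>0$, so $b=w+\theta(q-w)_+$ for some $\theta\in(0,1]$. Where $w>q$ we have $b=w$, and elsewhere $b\le q$. Hence $(b-q)_+=(w-q)_+$. ∎

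*Proof of Theorem 3.2.* Assume the divergence is finite. Let $f(u)=u\ln u-u+1\ge0$. On $(0,1]$ we have $f''\ge1$, so $f(u)\ge(1-u)^2/2$ on $[0,1]$. Also $(h-\alpha)_+\le h^2/(4\alpha)$. Therefore $(1-\alpha-u)_+\le f(u)/(2\alpha)$ for all $u\ge0$.

Put $u=q_x(y)/p_x(y)$, multiply by $p_x(y)$, and sum over $y$. By Lemma 3.1, the step at $x$ has error at most $\mathrm{KL}(q_x\|p_x)/(2\alpha)$. Couple the cascade and the oracle step by step. They reach $x$ together with probability at most $Q(x)$. By the chain rule for KL,

$$\mathrm{TV}(A,Q)\le\sum_xQ(x)\frac{\mathrm{KL}(q_x\|p_x)}{2\alpha}=\frac{\mathrm{KL}(Q\|P)}{2\alpha}.$$

For sharpness, take $\alpha<1/2$ and let $p$ be uniform on $N$ responses. Form $q$ by multiplying the probability of one uniformly random response by $1-2\alpha$, and spreading the removed mass evenly over the others. The divergence $\kappa$ is the same for every choice, and as $N\to\infty$,

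$$N\kappa=f(1-2\alpha)+(N-1)f\Big(1+\frac{2\alpha}{N-1}\Big)\longrightarrow f(1-2\alpha)=2\alpha^2+O(\alpha^3).$$

By Theorem 3.3(a), an algorithm with cost at most $\alpha$ does no better than a residual step with $|w|\ge1-\alpha$. Its error is thus at least

$$\frac1N\sum_y\Big(w(y)-\frac{1-2\alpha}N\Big)\ge\frac\alpha N.$$

So $\alpha\cdot\mathrm{err}/\kappa\ge\alpha^2/(N\kappa)$. This tends to $1/2$ as $N\to\infty$ and then $\alpha\to0$. ∎

*Proof of Theorem 3.3.* (a) Let $w_i(y)$ be the probability that the algorithm never calls on record $i$ and outputs $y$ for it. Until its first call on record $i$, the execution is independent of that record's state $\omega_i$. So this probability is unchanged by conditioning on $\omega_i$, and $\mathbb E[A_i\mid\omega_i]\ge w_i$. By convexity,

$$\mathbb E[\mathrm{TV}(A_i,q_i)\mid\omega_i]\ge\big|(\mathbb E[A_i\mid\omega_i]-q_i)_+\big|\ge|(w_i-q_i)_+|.$$

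The expected spending on record $i$ is at least $1-|w_i|$. By Lemma 3.1, the residual step attains both bounds.

(b) Each $w_i$ minimizes the convex function $\tau(1-|w|)+\sum_y\mathbb E(w(y)-q_i(y))_+$ subject to $w\ge0$ and $|w|\le1$. Let $\eta\ge0$ be a Lagrange multiplier for the last constraint, and put $t_i=\tau-\eta$. Then $t_i=\tau$ if $|w_i|<1$, and each $w_i(y)$ minimizes $\mathbb E(u-q_i(y))_+-t_iu$ over $u\ge0$. A negative $t_i$ would force $w_i=0$ and hence $t_i=\tau$, so $t_i\ge0$. The one-sided derivatives give

$$\mathbb P(q_i(y)<w_i(y))\le t_i\le\mathbb P(q_i(y)\le w_i(y)).\qquad∎$$

### A.2 The Local Problem

*Proof of Lemma 4.1.* The pairs $(a,\mathbb Ec)$ obtained from weights $\lambda$ form a convex cone in a finite-dimensional space. By (1), $\kappa_x(s)$ is the infimum over this cone of

$$\max_{|\xi|\le1}\Big\{\tau\,\mathbb Ec+\mathbb E\sum_y\Big(\xi\,(q_x-a)-\frac s2\xi^2q_x\Big)\Big\},$$

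where $\xi$, $q_x$ and $a$ are evaluated at $(\omega,y)$. The minimax theorem lets us exchange the infimum and the maximum. For fixed $\xi$, the infimum of $\tau\mathbb Ec-\mathbb E\sum_y\xi a$ over the cone is $0$ if $\xi$ is admissible, and $-\infty$ otherwise. Hence

$$\kappa_x(s)=\max_{\xi\text{ admissible}}\ \sum_y\bar q_x(y)\Big(m_x(y)-\frac s2v_x(y)\Big).$$

Let $\xi_x$ be a maximizer. The first claim follows, and $m_x(y)\le1$ since $|\xi_x|\le1$.

Fix $y$ with $\bar q_x(y)>0$, and multiply $\xi_x(\cdot,y)$ by $\theta\in[0,1]$. The result is still admissible. Indeed, its reward under a strategy $\pi$ equals the original reward of the strategy that runs $\pi$, but aborts with probability $1-\theta$ whenever $\pi$ returns $y$. So $\theta m_x(y)-\frac s2\theta^2v_x(y)$ is maximized over $[0,1]$ at $\theta=1$. Its derivative there is nonnegative, which gives $m_x(y)\ge s\,v_x(y)$. ∎

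### A.3 The Lower Bound

*Proof of Lemma 4.3.* We treat one record and average at the end.

**The test.** Fix a run $z$ with $\bar Q(z)>0$. Let $x_1,x_2,\dots$ be its live nodes and $y_1,y_2,\dots$ its responses there. Write

$$\xi_t=\xi_{x_t}(\omega_{x_t},y_t),\quad m_t=m_{x_t}(y_t),\quad v_t=v_{x_t}(y_t),\quad M=\sum_tm_t.$$

Define the window $W=\{t:m_1+\dots+m_t>\beta M\}$. It is a final segment of the live steps, it depends only on $z$, and

$$\sum_{t\in W}m_t\ge(1-\beta)M.\tag{4}$$

The first step in $W$ has $v_t\le1$. Every later step has scale $s_{x_t}>\beta M$, so Lemma 4.1 gives $v_t\le m_t/(\beta M)$. Therefore

$$\sum_{t\in W}v_t\le1+1/\beta\le2/\beta.\tag{5}$$

For $t\in W$, set $I_t=1$ if

$$\Big|\sum_{j\in W,\ j\le t'}(\xi_j-m_j)\Big|\le2/\beta\quad\text{for every }t'<t,$$

and set $I_t=0$ otherwise. The test is

$$G(z,\omega)=\sum_{t\in W}I_t\,\xi_t.$$

We set $G=0$ if $W$ is empty or $\bar Q(z)=0$.

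To bound $G$, consider the last $t$ with $I_t=1$. The centered sum before $t$ is at most $2/\beta$ in absolute value. The means before $t$ sum to less than $1$, since $x_t$ is live. Finally, $|\xi_t|\le1$. So

$$|G|\le2/\beta+2\le3/\beta.\tag{6}$$

**The oracle's reward.** Draw the states from the forecast, and let $Z$ be an oracle run. The likelihood of $Z=z$ is a product with one factor for each node of $z$. Given $Z=z$, the states therefore remain independent, and $\omega_{x_t}$ has law

$$\nu_{x_t}(\omega)\,q_{x_t}(\omega,y_t)/\bar q_{x_t}(y_t).$$

Thus the $\xi_t$ are conditionally independent, with means $m_t\ge0$ and variances at most $v_t$. By (5) and Kolmogorov's inequality, $\mathbb P(I_t=1\mid Z=z)\ge1-\beta$. Since $I_t$ depends only on earlier terms, (4) gives

$$\mathbb E[G\mid Z=z]=\sum_{t\in W}\mathbb P(I_t=1\mid Z=z)\,m_t\ge(1-2\beta)M(z).\tag{7}$$

**The algorithm's reward.** Let $\hat Z$ be the output of $\mathcal A$ on this record. We can write

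$$G(\hat Z,\omega)=\sum_{x\text{ live}}I_x\,\xi_x(\omega_x,\hat y_x).$$

Here $I_x=1$ if $\hat Z$ passes through $x$ and the test includes the term at $x$, and $\hat y_x$ is then the response of $\hat Z$ at $x$. The indicator $I_x$ is a function of $\hat Z$ and the states of the proper ancestors of $x$.

Fix $x$, and consider the following procedure at that node. Draw all other states privately from the forecast, including those of other records. Simulate $\mathcal A$, making its calls at $x$ for real and answering all its other calls privately. When it halts, compute $I_x$. Return $\hat y_x$ if $I_x=1$, and abort otherwise.

By independence of the states, the simulated execution and $\omega_x$ have the same joint law as in a real execution. If we also abort whenever $\mathcal A$ would make more than $N$ calls at $x$, the procedure is a strategy. Apply (3) and let $N\to\infty$. Since $\mathcal A$ halts almost surely, bounded convergence gives

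$$\mathbb E[I_x\,\xi_x(\omega_x,\hat y_x)]\le\tau\,\mathbb E[\text{spending of }\mathcal A\text{ at }x].$$

Summing over $x$,

$$\mathbb E\,G(\hat Z,\omega)\le\tau\,\mathbb E[\text{spending of }\mathcal A\text{ on this record}].\tag{8}$$

**Conclusion.** For fixed states, (6) shows that the means of $G$ under $Q_i$ and $A_i$ differ by at most $(6/\beta)\mathrm{TV}(A_i,Q_i)$. Take expectations, apply (7) and (8), and average over records. ∎

### A.4 The Upper Bound

We first show that normalizing increases the loss by at most a constant factor.

**Lemma A.1.** *If $s\in(0,1]$ and $\mu=|a|>0$, then $\psi_s(1-\mu)\le\ell_s(a,q)$ and $\ell_s(a/\mu,q)\le16\,\ell_s(a,q)$.*

*Proof.* For the first claim, use the same $u$ for every $y$ in (1).

For the second, define for a signed vector $h$

$$\Phi(h)=\sum_y\max_{|u|\le1}\Big(uh(y)-\frac s2u^2q(y)\Big).$$

This function is convex and even, with $0\le\Phi(h)\le\|h\|_1$ and $\Phi(a-q)=\ell_s(a,q)$. Substituting $u=\theta u'$ shows that $\Phi(\theta h)\le\theta^2\Phi(h)$ for $\theta\ge1$. With convexity, this gives $\Phi(\theta h)\le4\Phi(h)$ for $0\le\theta\le2$, and $\Phi(h+h')\le2\Phi(h)+2\Phi(h')$.

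If $\mu\ge1/2$, write $a/\mu-q=\mu^{-1}\big((a-q)+(1-\mu)q\big)$. Then

$$\ell_s(a/\mu,q)\le8\,\ell_s(a,q)+8\,\psi_s(1-\mu)\le16\,\ell_s(a,q).$$

If $\mu<1/2$, then $\ell_s(a,q)\ge\psi_s(1/2)\ge1/8$, while $\ell_s(a/\mu,q)\le2$. ∎

The next lemma converts local losses into a bound on complete runs.

**Lemma A.2.** *Let two walks on a finite tree have step distributions $b_x$ and $q_x$, and leaf laws $B$ and $Q$. Give the internal nodes scales $s_x>0$ that do not decrease along any path. Then*

$$\mathrm{TV}(B,Q)\le\frac12\,\mathbb E_Q[s_{\rm last}]+8\sum_xQ(x)\,\ell_{s_x}(b_x,q_x),$$

*where $s_{\rm last}$ is the scale of the last internal node visited.*

*Proof.* The derivative $\psi_s'(g)$ is $g/s$ clipped to $[-1,1]$. Hence $|\psi_s'(g+h)-\psi_s'(g)|\le2\psi_s'(|h|)$, and integrating gives

$$\psi_s(g+h)\le\psi_s(g)+\psi_s'(g)\,h+2\psi_s(h).\tag{9}$$

Run the walk $Q$, with nodes $x_t$, responses $y_t$ and scales $s_t$. Put

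$$X_t=\frac{b_{x_t}(y_t)}{q_{x_t}(y_t)}-1,\qquad L_t=\prod_{j\le t}(1+X_j).$$

Let $N$ be the first step with $L_t>2$, or the final step if there is none. Let $\sigma_t$ be the mass that $b_{x_t}$ puts where $q_{x_t}=0$. Given the past, $X_t$ has mean $-\sigma_t$, and $\psi_{s_t}(X_t)$ has mean $\ell_{s_t}(b_{x_t},q_{x_t})-\sigma_t$.

For $t\le N$, apply (9) with $g=L_{t-1}-1$ and $h=L_{t-1}X_t$. Since $L_{t-1}\le2$, the linear term has conditional mean at most $2\sigma_t$, and the last term is at most $8\psi_{s_t}(X_t)$. So

$$\mathbb E[\psi_{s_t}(L_t-1)\mid\text{past}]\le\psi_{s_t}(L_{t-1}-1)+8\,\ell_{s_t}(b_{x_t},q_{x_t}).$$

The function $\psi_s$ does not increase with $s$, and $L_0=1$. Summing over $t\le N$ therefore gives

$$\mathbb E\,\psi_{s_N}(L_N-1)\le8\sum_xQ(x)\,\ell_{s_x}(b_x,q_x).$$

We have $\mathrm{TV}(B,Q)=\mathbb E_Q(1-L_{\rm final})_+\le\mathbb E|L_N-1|$, because $|L_N-1|>1$ whenever we stop early. The claim now follows from $|h|\le\psi_s(h)+s/2$ and $s_N\le s_{\rm last}$. ∎

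*Proof of Lemma 4.4.* All bounds are linear in $U$, so it suffices to treat one record. For a live node, let $a_x$ and $c_x$ come from its chosen weights, and write $\ell_x=\ell_{s_x}(a_x,q_x)$. By Lemma 4.1 and the choice of weights,

$$\sum_{x\text{ live}}\bar Q(x)\,\mathbb E[\tau c_x+\ell_x]\le V+\sum_{t\ge1}\varepsilon2^{-t}=U.\tag{10}$$

**One step.** Fix the state at a live node, and put $\mu=|a_x|$. Ignore the spending cap for now. The rounds of line 5 are independent. Each succeeds with probability $\mu/|\lambda|$ and has expected price $c_x/|\lambda|$. So the response has law $b_x$, and the expected spending is $c_x/\mu$.

Let $e_x=\min(\tau c_x/\mu,\beta)$. With the cap, the expected spending is at most $e_x/\tau$. By Markov's inequality, the cap is hit with probability at most $e_x/\beta$. By Lemma A.1, taking $u=e_x$ in the definition of $\psi_s$,

$$\tau c_x+\ell_x\ \ge\ \mu e_x+(1-\mu)e_x-e_x^2/2\ \ge\ (1-\beta/2)\,e_x.$$

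**Cost.** The event that HAGGLE-M reaches a live node $x$ without giving up is independent of $\omega_x$. Its probability is at most $\bar B(x)\le(1+\beta)\bar Q(x)$. By (10),

$$\sum_{x\text{ live}}\bar B(x)\,\mathbb Ee_x\le\frac{1+\beta}{1-\beta/2}\,U.$$

Dividing by $\tau$ gives the cost bound. Dividing by $\beta$, and using $\beta\le1/8$, shows that some cap is hit with probability at most $1.2\,U/\beta$.

**Error.** Cut every path at its first node that is not live. On this shortened tree, let $B$ be the endpoint law of the walk with steps $b_x$, and $Q'$ that of the oracle. Let $d=\mathbb E\,\mathrm{TV}(B,Q')$. Apply Lemmas A.2 and A.1 for fixed states, and take expectations. We have $s_{\rm last}\le\varepsilon+M$, and $Q(x)$ is independent of $\omega_x$. So (10) gives

$$d\le U/2+128\,U\le129\,U.$$

An oracle run is cut before a leaf for one of two reasons.

- Its scale reaches 1. By Markov's inequality, this has probability at most $\mathbb E[\varepsilon+M]=U$.
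- It reaches the set $S$ of endpoints with $\bar B(x)>(1+\beta)\bar Q(x)$. Since $\beta\,\bar Q(S)\le\bar B(S)-\bar Q(S)\le d$, this has probability at most $d/\beta$.

For fixed states, couple the two endpoints optimally. HAGGLE-M returns the oracle's run unless the endpoints differ, the oracle's run is cut before a leaf, or a cap is hit. Its error is therefore at most

$$d+U+\frac d\beta+\frac{1.2\,U}\beta\le\frac{150\,U}\beta.\qquad∎$$

### A.5 Final Guarantees

*Proof of Theorem 4.2.* By Lemma 4.3 and the choice of $\tau$,

$$(1-2\beta)U\le\tau C+7\varepsilon/\beta=(1+\beta)\tau C.$$

By Lemma 4.4, the cost is at most $g(\beta)C$, where

$$g(\beta)=\frac{(1+\beta)^2}{(1-\beta/2)(1-2\beta)}.$$

This function is convex on $[0,1/8]$, with $g(0)=1$ and $g(1/8)=1.8$. So $g(\beta)\le1+8\beta=1+\gamma$.

Also $U\le1.5\,\tau C=10.5\,\varepsilon/\beta^2$. The error is thus at most $1575\,\varepsilon/\beta^3\le10^6\varepsilon/\gamma^3$. ∎

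*Proof of Proposition 4.5.* Make two changes to Algorithm 1. First, use the fixed scale $\sqrt\varepsilon$ in every local problem, and the same $\xi$ at all nodes that share a prompt. Second, replace the test $s\ge1$ by the test that the accumulated increments $m_x(y)$ have reached $\sqrt\varepsilon$. States along any one path are still independent.

In the proof of Lemma 4.3, let $W$ contain all live steps. The increments before the last step sum to less than $\sqrt\varepsilon$, so $\sum_{t\in W}v_t\le2$. Hence (4)–(7) hold. For (8), use one strategy per prompt, which makes real calls at all nodes carrying that prompt. The output run contains at most one such node. Its indicator depends only on that run and on the states of other prompts, so the strategy can compute it. Lemma 4.3 follows, and again $U\le10.5\,\varepsilon/\beta^2$.

The proof of Lemma 4.4 uses independence only along paths, and its cost bound is unchanged. Now $d\le\sqrt\varepsilon/2+128\,U$, and the increments reach $\sqrt\varepsilon$ with probability at most $V/\sqrt\varepsilon$. The error is therefore

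$$O\big(\sqrt\varepsilon/\beta+U/\beta+U/\sqrt\varepsilon\big)=O(\sqrt\varepsilon/\gamma^3).\qquad∎$$

*Proof of Lemma 5.1.* Fix the states. For a candidate, let $e(\omega)=\frac1n\sum_i\mathrm{TV}(A_i,Q_i)$. Its $k$ audit losses are independent, lie in $[0,1]$, and have mean $e(\omega)$. By Hoeffding's inequality and a union bound, with probability at least $1-\delta/2$ every accepted candidate has $e(\omega)\le1-T-\Delta$.

Condition on the audit and the selection. Couple each output optimally with an oracle run, independently across records. The oracle runs have law $\prod_iQ_i$ whatever the audit showed. The disagreements are independent. Since $n\ge k$, their fraction exceeds $e(\omega)+\Delta$ with probability at most $\delta/2$. If we run the oracle itself, there are no disagreements. So the target is met.

Under the forecast, $e(\omega)$ is an average of $n$ independent $[0,1]$-valued variables, and its mean is $\mathrm{err}$. It exceeds $\mathrm{err}+\Delta$ with probability at most $\delta/2$. The average audit loss exceeds $e(\omega)+\Delta$ with probability at most $\delta/2$. Outside these two events, a candidate with $\mathrm{err}\le1-T-4\Delta$ is accepted. ∎

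*Proof of Corollary 5.2.* Both procedures meet the target by Lemma 5.1. For a candidate with error at most $1-T-4\Delta$, the audit and the possible fallback add at most $(k/n+\delta)R$ to the cost.

For (a), Theorem 4.2 gives cost at most $(1+\gamma)C$ and error at most $(1-T)/2=1-T-4\Delta$.

For (b), an audit needs only $q_i$, so $R=1$. An algorithm that meets the target on every dataset has error at most $1-T+\delta$. Take the vectors $w_i$ that Theorem 3.3(a) gives for it, and multiply them by

$$\theta=\frac{1-T-4\Delta}{1-T+\delta}.$$

Since $(\theta w-q)_+\le\theta(w-q)_+$, the error becomes at most $1-T-4\Delta$. The cost grows by at most $1-\theta\le(4\Delta+\delta)/(1-T)$. The cheapest rule with this error costs no more. ∎
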